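# Resampling ranks at every strength of dependence: the limits of smooth empirical copulas and a deconvolution bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bootstraps that sample from a smooth empirical copula are consistent at a fixed smooth copula, yet their confidence intervals can have zero coverage in simulations when the dependence is strong. We study this problem by letting a bivariate copula, with Kendall's tau equal to $\tau$, vary with the sample size $n$. Even after recentering, the bootstrap based on the empirical beta copula breaks down when $1-\tau\ll n^{-1/2}$. The data-adaptive smoothing of Kojadinovic and Yi moves the exponent from $1/2$ to $1$, and no other choice of their smoothing copula moves it further. The obstacle is the noise already present in the ranks. We remove it by a Poisson deconvolution of the discordance counts. The resulting bootstrap is valid for a large class of rank statistics as soon as $1-\tau\gg n^{-2}$, that is, as soon as the expected number of discordant pairs diverges. No rank-based procedure is consistent when $1-\tau$ is of order $n^{-2}$. The result requires no smoothness of the copula and covers the Gaussian, Clayton, Gumbel–Hougaard and Frank families over their whole range of positive dependence.

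## 1. Introduction

Consider $n$ independent copies of a bivariate random vector with continuous margins and copula $C$, and let $(R_i,S_i)$, $1\le i\le n$, be their ranks. Inference on $C$ is usually based on these ranks and calibrated by resampling. A convenient method, due to Kiriliouk, Segers and Tsukahara (2021), is to draw samples from the *empirical beta copula* of Segers, Sibuya and Tsukahara (2017). Kojadinovic and Yi (2024b) extended it to the data-adaptive smooth empirical copulas of Kojadinovic and Yi (2024a). Further members of that class were proposed by Kojadinovic and Martini (2026).

At a fixed copula with continuous partial derivatives, these bootstraps are all asymptotically equivalent. In simulations they are far from equivalent. In Table 1 of Kojadinovic and Yi (2024b), with $\tau=0.9$ and $20\le n\le160$, nominal 95% intervals for Kendall's tau have estimated coverage 0.000 under the empirical beta copula. Under its data-adaptive extension, the coverage lies between 0.21 and 0.90. Asymptotics at a fixed copula cannot say why adaptation helps, how much it can help, or whether some method works however strong the dependence is.

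This work answers these three questions by letting $C$ depend on $n$. The relevant parameter is the probability $\varepsilon=(1-\tau)/2$ that two observations are discordant. For the centered law of the sample version of Kendall's tau, the results are as follows.

| Resampling scheme | Valid if | Invalid if |
|---|---|---|
| Empirical beta copula | $\varepsilon\gg n^{-1/2}$ | $\varepsilon\ll n^{-1/2}$ |
| Its data-adaptive extension | $\varepsilon\ge n^{-1+\delta}$, $\delta>0$ | $\varepsilon\ll n^{-1}$ |
| Same margins, any smoothing copula | | $\varepsilon\ll n^{-1}$ |
| **Deconvolution bootstrap** | $\varepsilon\gg n^{-2}$ | |
| Any rank-based procedure | | $\varepsilon\asymp n^{-2}$ |

The main result is the fourth line (Theorem 4.2). The difference $S_i-R_i$ consists of a signal of order $n\varepsilon$ and a noise of order $(n\varepsilon)^{1/2}$. In the experiment quoted above, $n\varepsilon$ lies between 1 and 8, so the two are comparable. A smooth empirical copula treats their sum as signal, and ranking the bootstrap sample adds the noise a second time. However, $S_i-R_i$ is the difference of two observable counts that are conditionally almost Poisson, so the noise can be removed.

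To the best of our knowledge, rank resampling has not been studied uniformly in the strength of dependence. The work cited above, like the treatment of rank correlations by Pohle, Wermuth and Weiß (2025), concerns a fixed distribution. Several of our tools have precedents elsewhere. Sparse $U$-statistics were studied by Silverman and Brown (1978) and Jammalamadaka and Janson (1986). Cattaneo, Crump and Jansson (2014) showed that the ordinary bootstrap inflates the variance of such statistics in kernel estimation, which is the closest analog of our negative results. Our coupling argument follows Bickel and Freedman (1981) and, in its use of add-one costs, Roycraft, Krebs and Polonik (2023). Minimum distance estimation of a mixing law by linear programming goes back to Deely and Kruse (1968).

Section 2 introduces the copulas and statistics under study. Section 3 determines how far the smooth bootstraps reach. Section 4 defines the deconvolution bootstrap and states its validity and optimality. The proofs are in the appendices.

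Limits are taken as $n\to\infty$. The symbol $\#$ marks bootstrap quantities, whose laws are conditional on the data. We write $\mathcal W_r$ for the Wasserstein distance of order $r$, with the $\ell^1$ norm on $\mathbb R^2$, and $(x)_p=x(x-1)\cdots(x-p+1)$. The notation $\lesssim$ hides constants that do not depend on $n$.

## 2. Rank statistics under strong dependence and their asymptotics

### 2.1 Displacements and regular families of copulas

Equip $\Omega=(0,1)^2$ with Lebesgue measure and the norms $\|\cdot\|_r$. Let $\omega_i=(U_i,Z_i)$ be independent and uniform on $\Omega$. A *displacement* is a measurable function $q:\Omega\to\mathbb R$ such that $V_i=U_i+q(\omega_i)$ has a continuous law. We then call $(U_i,V_i)_{i\le n}$ a *sample from $q$*.

For a copula $C$, let $z\mapsto u+q_C(u,z)$ be the conditional quantile function of the second coordinate given that the first equals $u$. A sample from $q_C$ is a sample from $C$. Since only ranks are used, we assume that the data arise in this way.

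Let $H_q(\omega,\omega')$ be the indicator that $\omega=(u,z)$ and $\omega'=(u',z')$ give a discordant pair, and put
$$a_q(\omega)=\int_{u'>u}H_q(\omega,\omega')\,d\omega',\qquad b_q(\omega)=\int_{u'<u}H_q(\omega,\omega')\,d\omega',\qquad d_q=a_q+b_q .$$
We use the subscript $C$ when $q=q_C$. Since $a_C(\omega_i)=V_i-C(U_i,V_i)$ and $b_C(\omega_i)=U_i-C(U_i,V_i)$,
$$a_C-b_C=q_C,\qquad |q_C|\le d_C,\qquad \varepsilon(C):=\int d_C=\frac{1-\tau(C)}2 .\tag{2.1}$$

**Condition 2.1 (Regular family of order $p$).** Every $C$ in the family $\mathcal C$ has $\varepsilon(C)>0$, and the set $\{q_C/\varepsilon(C):C\in\mathcal C\}$ is bounded in $L^p(\Omega)$ and relatively compact in $L^1(\Omega)$.

Any single copula other than the comonotone one is regular of every order, so this is not a smoothness condition. Finite unions of regular families are regular. For confidence intervals we also use the nondegeneracy condition
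$$\inf_{C\in\mathcal C}\operatorname{Var}\{d_C(\omega_1)\}/\varepsilon(C)^2>0.\tag{2.2}$$
The next result is proven in Appendix A.

**Proposition 2.2.** *The Gaussian, Clayton, Gumbel–Hougaard and Frank copulas with $\tau\in[0,1)$ form a regular family of every order, and this family satisfies (2.2).*

### 2.2 A class of rank statistics

From now on $C=C_n$ may depend on $n$, and
$$\varepsilon=\varepsilon(C_n),\qquad \lambda=n\varepsilon,\qquad s=1\vee\lambda,\qquad \nu=n\wedge n^2\varepsilon .$$
The *discordance counts* of observation $i$ are
$$A_i=\#\{j:R_j>R_i,\ S_j<S_i\},\qquad B_i=\#\{j:R_j<R_i,\ S_j>S_i\},\qquad N_i=A_i+B_i .$$
Thus $S_i-R_i=A_i-B_i$, and $N_i$ is the degree of $i$ in the graph of discordant pairs. This graph has $K_n=\sum_iA_i$ edges, and the sample version of Kendall's tau is $\tau_n=1-4K_n/\{n(n-1)\}$.

Given $\omega_i$, the pair $(A_i,B_i)$ is trinomial with $n-1$ trials and probabilities $a_C(\omega_i)$ and $b_C(\omega_i)$. This fact and Hoeffding's variance formula give
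$$\mathbb E(S_i-R_i)^2=(n-1)(n-2)\|q_C\|_2^2+(n-1)\varepsilon,\tag{2.3}$$
$$\operatorname{Var}K_n=\tbinom n2\varepsilon(1-\varepsilon)+n(n-1)(n-2)\operatorname{Var}\{d_C(\omega_1)\}.\tag{2.4}$$
The two terms of (2.3) are the signal and the noise mentioned in the introduction.

For $\kappa\ge0$, let $\Phi_\kappa$ be the set of $C^2$ functions $\varphi(u,x,y)$ on $[0,1]\times[0,\infty)^2$ whose partial derivatives of orders one and two are bounded in absolute value by $(1+x+y)^\kappa$. We study the statistics
$$T_\varphi=\sum_{i=1}^n\varphi\Big(\frac{R_i}n,\frac{A_i}s,\frac{B_i}s\Big),\qquad\varphi\in\Phi_\kappa .$$
Up to affine maps, $\varphi=x\in\Phi_0$ gives Kendall's tau and $\varphi=(x-y)^2/2\in\Phi_1$ gives Spearman's rho. For fixed $C$, one obtains every statistic $\sum_iJ(R_i/n,S_i/n)$ with a $C^2$ score $J$. The unknown scale $s$ only serves to describe the class. No resampling scheme will use it.

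The following theorem is proven in Appendix B.

**Theorem 2.3 (Gaussian approximation).** *Let $p>2\kappa+2$ be an integer, let the $C_n$ belong to a regular family of order $p$, and assume that $n^2\varepsilon\to\infty$. Then, uniformly in $\varphi\in\Phi_\kappa$, we have $\operatorname{Var}T_\varphi=O(\nu)$ and*
$$\mathcal W_2\big\{\mathcal L(T_\varphi-\mathbb ET_\varphi),\,\mathcal N(0,\operatorname{Var}T_\varphi)\big\}=o(\nu^{1/2}).$$

Let $T^\#_\varphi$ be the same function of the ranks, evaluated on a bootstrap sample of size $n$. We call a resampling scheme *valid for $\Phi_\kappa$* along $(C_n)$ if
$$\sup_{\varphi\in\Phi_\kappa}\mathcal W_2\big\{\mathcal L(T_\varphi-\mathbb ET_\varphi),\ \mathcal L^\#(T^\#_\varphi-\mathbb E^\#T^\#_\varphi)\big\}=o_{\mathbb P}(\nu^{1/2}).\tag{2.5}$$
This requires consistency of both the law and the variance on their natural scale. By the Cramér–Wold device, it extends to joint laws of finitely many statistics.

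## 3. Bootstrap by drawing samples from smooth empirical copulas

Fix $\rho\ge1$. For $\rho>1$, put $c_n=(n-\rho)/(\rho-1)$, and let $F_r(u)$ be the probability that a Beta-Binomial$(n,c_nu,c_n(1-u))$ variable is at least $r$. For $\rho=1$, use the Binomial$(n,u)$ law instead. Given a possibly data-dependent *smoothing copula* $D_n$, Kojadinovic and Yi (2024a) consider the copula
$$\widehat C(u,v)=\frac1n\sum_{i=1}^nD_n\{F_{R_i}(u),F_{S_i}(v)\}.\tag{3.1}$$
To sample from it, draw $I$ uniformly from $\{1,\dots,n\}$ and, independently, $(W,W')$ from $D_n$. Then set
$$U^\#=F_{R_I}^{-1}(W),\qquad V^\#=F_{S_I}^{-1}(W').\tag{3.2}$$
The empirical beta copula $C^{\rm Bin}$ corresponds to $\rho=1$ and $D_n(u,v)=uv$. The data-adaptive estimator $C^{{\rm BetaB}\rho}$ corresponds to $\rho>1$ and $D_n=C^{\rm Bin}$. The recommended value is $\rho=4$.

The next theorem is proven in Appendix C.

**Theorem 3.1 (Reach of the smooth bootstraps).** *Let the $C_n$ belong to a family that is regular of every order, and assume that $n^2\varepsilon\to\infty$.*

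*(i) If $n^{1/2}\varepsilon\to\infty$, sampling from $C^{\rm Bin}$ is valid for every $\Phi_\kappa$. If $n^{1/2}\varepsilon\to0$, then $\operatorname{Var}^\#\tau_n^\#/\operatorname{Var}\tau_n\to\infty$ in probability, and the coverage of percentile intervals for $\tau$ tends to zero.*

*(ii) If $\varepsilon\ge n^{-1+\delta}$ for some $\delta\in(0,1)$, sampling from $C^{{\rm BetaB}\rho}$ is valid for $\Phi_0$.*

*(iii) If $n\varepsilon\to0$, then for every $\rho\ge1$ and every choice of $D_n$ in (3.1),*
$$\operatorname{Var}^\#\tau_n^\#/\operatorname{Var}\tau_n\ge3-o_{\mathbb P}(1).$$

Part (iii) covers the fitted parametric smoothing copulas of Kojadinovic and Martini (2026), and even the oracle choice $D_n=C_n$.

**Remark 3.2.** Without recentering, the empirical beta copula fails earlier. Let $\Sigma=\sum_i(S_i-R_i)^2$, the statistic behind Spearman's rho, and suppose that $n^{-1/2}\ll\varepsilon\ll1$. Under $C^{\rm Bin}$,
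$$\mathbb E^\#(V^\#-U^\#)^2=\frac{\Sigma}{n(n+1)^2}+\frac1{3(n+1)},$$
so (2.3) gives $\mathbb E^\#\Sigma^\#-\Sigma=\{1/3+o_{\mathbb P}(1)\}n^2$. The fluctuations of $\Sigma$ and $\Sigma^\#$ are of order at most $n^{5/2}\varepsilon^2$. The shift therefore dominates them as soon as $\varepsilon\ll n^{-1/4}$.

## 4. Bootstrap by deconvolving the ranks

### 4.1 The estimator and the sampling algorithm

For a law $G$ on $[0,\infty)^2$, let
$$\mathcal PG=\int{\rm Poisson}(x)\otimes{\rm Poisson}(y)\,dG(x,y).$$
The pairs $(A_i,B_i)$ approximately follow such a mixture, with $(x,y)=(na_C,nb_C)$. By (2.1), the law of $(x-y)/n$ under the mixing distribution is the law of the displacement, free of rank noise. We estimate it locally in the first coordinate.

For a nondecreasing function $f$ on $(0,1)$, write
$$\Gamma(f)=\iint\{f(z)-f(z')\}_+\,dz\,dz'=\int(2z-1)f(z)\,dz .$$

**Algorithm 4.1 (Deconvolution bootstrap of integer order $p\ge3$).**

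1. Let $m$ be the largest power of two not exceeding $1\vee(K_n\wedge n)^{1/6}$. For $1\le l\le m$, let $J_l=\{i:(l-1)/m<R_i/n\le l/m\}$, and let $E_l$ be the empirical law of $(A_i,B_i)_{i\in J_l}$.

2. Let $\widehat G_l$ minimize
$$\mathcal W_1(\mathcal PG,E_l)\quad\text{subject to}\quad\int(x+y)^p\,dG\le\int(x+y)_p\,dE_l .\tag{4.1}$$
Let $\tilde q_l$ be the quantile function of $(x-y)/n$ under $\widehat G_l$.

3. If $K_n>n$, set $\hat q_l=\tilde q_l$. Otherwise, put $\alpha_l=(n|J_l|)^{-1}\sum_{i\in J_l}A_i$ and
$$\hat q_l(z)=\begin{cases}\tilde q_l(z)+6\{\alpha_l-\Gamma(\tilde q_l)\}z,&\Gamma(\tilde q_l)\le\alpha_l,\\[2pt] \int\tilde q_l+\dfrac{\alpha_l}{\Gamma(\tilde q_l)}\big\{\tilde q_l(z)-\int\tilde q_l\big\},&\Gamma(\tilde q_l)>\alpha_l.\end{cases}$$

4. Define $\hat q(u,z)=\hat q_{\lceil mu\rceil}(z)$. Draw a sample of size $n$ from $\hat q$ and return its ranks.

A minimizer in (4.1) exists because the feasible set is nonempty and $\mathcal W_1$-compact, and $\mathcal P$ is a $\mathcal W_1$-contraction. The proofs only need the minimum to be reached up to $o(1)$. One may therefore restrict $G$ to a sufficiently fine and wide finite grid, which turns (4.1) into a linear program.

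Step 3 enforces $\Gamma(\hat q_l)=\alpha_l$, which matches the local frequency of discordant pairs. It is needed when $n\varepsilon\to0$, where almost all counts vanish and only that frequency matters.

### 4.2 Asymptotic validity results

The remaining results of this section are proven in Appendix D.

**Theorem 4.2 (Validity at every strength of dependence).** *Let $p>2\kappa+2$ be an integer, let the $C_n$ belong to a regular family of order $p$, and assume that $n^2\varepsilon\to\infty$. Then the deconvolution bootstrap of order $p$ is valid for $\Phi_\kappa$. In particular, if $\varphi=\varphi_n\in\Phi_\kappa$ satisfies $\liminf\operatorname{Var}T_\varphi/\nu>0$, then*
$$\sup_{x\in\mathbb R}\big|\mathbb P^\#(T^\#_\varphi-\mathbb E^\#T^\#_\varphi\le x)-\mathbb P(T_\varphi-\mathbb ET_\varphi\le x)\big|=o_{\mathbb P}(1).\tag{4.2}$$
*If $\liminf n\varepsilon>0$, then also $\|\hat q-q_{C_n}\|_1=o_{\mathbb P}(\varepsilon)$.*

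The last assertion says that the conditional quantiles of the copula are estimated with vanishing relative error, even when observations typically move by only a bounded number of ranks.

**Corollary 4.3 (Uniformly valid confidence intervals).** *Let $\mathcal C$ be regular of integer order $p\ge3$ and satisfy (2.2). Let $t^\#_\beta$ be the $\beta$-quantile of $\tau_n^\#-\mathbb E^\#\tau_n^\#$ under Algorithm 4.1. For every $\alpha\in(0,1)$ and every sequence $k_n\to\infty$,*
$$\sup_{C\in\mathcal C:\ 1-\tau(C)\ge k_n/n^2}\Big|\mathbb P_C\big\{\tau_n-t^\#_{1-\alpha/2}\le\tau(C)\le\tau_n-t^\#_{\alpha/2}\big\}-(1-\alpha)\Big|\to0 .$$

### 4.3 Optimality of the range

**Proposition 4.4.** *Let $c>0$, and let $(C_n)$ and $(C_n')$ lie in a regular family of order 2, with $n^2\varepsilon(C_n)\to2c$ and $n^2\varepsilon(C'_n)\to4c$. No rank-based estimator of the law of $K_n-\mathbb EK_n$ is consistent for the Lévy distance along both sequences.*

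Each family in Proposition 2.2 contains such sequences for every $c>0$. The condition $n^2\varepsilon\to\infty$ in Theorem 4.2 therefore cannot be weakened, even when the parametric family is known.

## 5. Conclusion

Smooth bootstraps that are equivalent at a fixed copula can be separated by the strength of dependence they tolerate. Data-adaptive smoothing doubles the critical exponent of the empirical beta copula, which supports the empirical finding of Kojadinovic and Yi (2024b). Deconvolution doubles it again and reaches the limit of what ranks allow.

The results concern independent bivariate observations. Strong negative dependence is handled by changing the sign of one coordinate. We have not treated higher dimensions, time series, or scores that are singular at the boundary, such as many pseudo-likelihood scores. The number of windows in Algorithm 4.1 was chosen to keep the proofs short, and the finite-sample performance of the algorithm remains to be studied.

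## Appendix A: Preliminary bounds and proof of Proposition 2.2

Let $\Omega_l=\{(u,z):\lceil mu\rceil=l\}$ denote the $l$th window.

**Lemma A.1.** *Let $q$ be a displacement and $C$ a copula.*

*(i) For $1<r<\infty$, $\|d_q\|_r\le \gamma_r\|q\|_r$, where $\gamma_r$ depends only on $r$.*

*(ii) $\iint|H_q-H_C|\le8\|q-q_C\|_1$.*

*(iii) If $q(u,z)=q_l(z)$ on $\Omega_l$, with each $q_l$ nondecreasing, then*
$$\sum_l\Big|\int_{\Omega_l}a_q-\Gamma(q_l)/m\Big|\lesssim m\|q\|_2^2 .$$

*Proof.* (i) Discordance implies
$$|u-u'|\le2\max\{|q(\omega)|,|q(\omega')|\}.\tag{A.1}$$
Hence $d_q(\omega)\le4|q(\omega)|+f(u)$, where $f(u)=\mathbb P\{|u-U_1|\le2|q(\omega_1)|\}$. Let $r'$ be conjugate to $r$, let $g\ge0$, and let $Mg$ be the Hardy–Littlewood maximal function of $g$. The maximal inequality gives
$$\int fg\le4\,\mathbb E\{|q(\omega_1)|\,Mg(U_1)\}\lesssim\|q\|_r\|g\|_{r'},$$
and the claim follows by duality.

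(ii) Put $e_i=(q-q_C)(\omega_i)$ and $V_i=U_i+q_C(\omega_i)$. The two indicators differ at $(\omega_1,\omega_2)$ only if $|V_1-V_2|\le2\max(|e_1|,|e_2|)$. Since $V_2$ is uniform and independent of $\omega_1$, we have $\mathbb P(|V_1-V_2|\le2|e_1|)\le4\mathbb E|e_1|$, and symmetrically.

(iii) First take two points of $\Omega_l$, and put $h=\{q_l(z)-q_l(z')\}_+$. Within the window, the set $\{u<u'<u+h\}$ has area between $h/m-h^2/2$ and $h/m$. These pairs thus contribute $\Gamma(q_l)/m$, with errors summing to $O(m\|q\|_2^2)$.

For a discordant pair in different windows, (A.1) shows that one point, say $\omega$, has $u$ within $2|q(\omega)|$ of both $u'$ and an endpoint of its own window. Given $z$ and that window, this has probability at most $16m\,q(\omega)^2$. ∎

**Proof of Proposition 2.2.** On compact parameter sets, $q_C$ is bounded and depends continuously on the parameter in $L^1$. By Lemma A.1(ii), $\varepsilon(C)$ and $\operatorname{Var}d_C$ are continuous as well. The first is positive by (2.1). The second is positive because $d_C(\omega_1)\le U_1+V_1$ and $C$ has full support. It remains to consider $\tau\to1$.

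For the Gaussian copula with correlation $r$, let $h=(1-r^2)^{1/2}$, and let $x,y$ be the standard normal quantiles of $u,z$. Then $u+q_C(u,z)$ is the standard normal distribution function at $rx+hy$. Hence $|q_C|/h\le|x|+|y|$ and $q_C/h\to(2\pi)^{-1/2}e^{-x^2/2}y$.

For the other three families, with their usual parameter $\theta$, let $h=1/\theta$. Their generators $\psi(x)$ are, respectively,
$$(1+x)^{-1/\theta},\qquad\exp(-x^{1/\theta}),\qquad-\theta^{-1}\log\{1-(1-e^{-\theta})e^{-x}\}.$$
All three satisfy $|x\psi'(x)|\le h$. By Marshall and Olkin (1988), $C$ is the law of $(\psi(Y_1/\Lambda),\psi(Y_2/\Lambda))$ for independent standard exponential variables $Y_1,Y_2$ and an independent $\Lambda>0$. The two coordinates differ by at most $h|\log(Y_1/Y_2)|$, so $q_C/h$ is bounded in every $L^p$. Differentiating the copulas gives
$$\partial_1C(u,u+hw)\to\{1+e^{-w/g(u)}\}^{-1},$$
with $g(u)=u$, $-u\log u$ and $1$, respectively. Thus $q_C/h\to g(u)\operatorname{logit}z$ pointwise.

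In all four cases, $q_C/h$ converges in every $L^p$ to an essentially unbounded function. By (2.1) and Lemma A.1(i), $\varepsilon\asymp h$, which proves regularity. If (2.2) failed, then $d_C/\varepsilon\to1$ in $L^2$ along a sequence. This is impossible because $|q_C|\le d_C$. ∎

## Appendix B: Proof of Theorem 2.3

In all remaining proofs we pass to subsequences and assume that $\lambda$ has a limit in $[0,\infty]$. We also assume that $\varphi(u,0,0)=0$. Subtracting this function changes $T_\varphi$ by a constant and at most doubles the derivative bounds.

Write $T_\varphi(q)$ for the statistic computed from a sample from $q$. The quantities $\varepsilon,\lambda,s,\nu$ always refer to $C_n$. We use the Efron–Stein inequality in the following form (Steele, 1986): if $F$ is symmetric in $\omega_1,\dots,\omega_n$ and $F^-$ does not depend on $\omega_n$, then $\operatorname{Var}F\le n\mathbb E(F-F^-)^2$.

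Let $\zeta_j=(R_j/n,A_j/s,B_j/s)$ and $H_{ij}=H_q(\omega_i,\omega_j)$. Deleting observation $n$, while keeping the normalizations $n$ and $s$, changes $T_\varphi(q)$ by
$$\Delta=\varphi(\zeta_n)+\sum_{j<n}\{\varphi(\zeta_j)-\varphi(\zeta_j-e_j)\},\tag{B.1}$$
where
$$e_j=\big(\mathbf 1(U_n<U_j)/n,\ H_{jn}\mathbf 1(U_n>U_j)/s,\ H_{jn}\mathbf 1(U_n<U_j)/s\big).$$

**Lemma B.1 (Stability).** *Let $p>2\kappa+2$ be real. Suppose that $\|q_C\|_p+\|q\|_p\le M\varepsilon$ and $\|q-q_C\|_1\le\eta\varepsilon$. There are $M',\theta>0$, depending only on $p,\kappa,M$, such that for all $\varphi\in\Phi_\kappa$,*
$$\operatorname{Var}T_\varphi(q_C)\le M'n,\qquad\operatorname{Var}\{T_\varphi(q_C)-T_\varphi(q)\}\le M'\eta^\theta n,$$
*when both samples are built from the same $\omega_i$.*

*Proof.* Use primes for the second sample. Let $\bar H=H\vee H'$ and
$$x_j=1+s^{-1}\sum_i\bar H_{ij},\qquad y_j=s^{-1}\sum_i|H_{ij}-H'_{ij}|\le x_j .$$
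Given $\omega_j$, these sums are binomial. Lemma A.1 gives $\mathbb Ex_j^p\lesssim1+(\lambda+\lambda^p)/s^p\lesssim1$ and $\mathbb Ey_j\le8\eta$. By (B.1),
$$|\Delta|+|\Delta'|\lesssim x_n^{\kappa+1}+\sum_j(n^{-1}+\bar H_{jn}/s)\,x_j^\kappa.\tag{B.2}$$
Let $r=p/(\kappa+1)>2$, so that $r-1+\kappa r=p-1$. Jensen's inequality yields
$$\Big(\sum_j\frac{\bar H_{jn}}s x_j^\kappa\Big)^r\le x_n^{r-1}\sum_j\frac{\bar H_{jn}}sx_j^{\kappa r}\le\sum_j\frac{\bar H_{jn}}s(x_n^{p-1}+x_j^{p-1}).$$
By exchangeability, the last sum has expectation at most $2\mathbb Ex_n^p$. Hence $\Delta$ and $\Delta'$ are bounded in $L^r$, which proves the first claim.

Next write $\varphi(\zeta_j)-\varphi(\zeta_j-e_j)=\int_0^1\nabla\varphi(\zeta_j-te_j)\cdot e_j\,dt$. The points $\zeta_j-te_j$ and $\zeta'_j-te'_j$ are within $\ell^1$ distance $y_j$ of each other. Therefore
$$|\Delta-\Delta'|\lesssim x_n^\kappa y_n+\sum_j\frac{|H_{jn}-H'_{jn}|}sx_j^\kappa+\sum_j\Big(\frac1n+\frac{\bar H_{jn}}s\Big)x_j^\kappa y_j .$$
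By exchangeability, $\mathbb E|\Delta-\Delta'|\lesssim\mathbb E(x_n^{\kappa+1}y_n)\lesssim\|y_n\|_2$. Interpolation between $L^1$ and $L^p$ bounds $\|y_n\|_2$ by a multiple of a positive power of $\eta$. Interpolation between $L^1$ and $L^r$ then does the same for $\|\Delta-\Delta'\|_2$. The Efron–Stein inequality concludes the proof. ∎

The next bound is in the spirit of Janson (1988). A *star sum* is a sum
$$\sum_{i,j_1,\dots,j_r}\ \prod_{h=1}^rw_h(\omega_i,\omega_{j_h})$$
over all indices in $\{1,\dots,n\}$, with $r$ fixed. Assume that $|w_h|\le1$, and that the integral of $|w_h|$ in either argument is everywhere at most $\beta/n\le1$.

**Lemma B.2.** *A joint cumulant of $k$ star sums is $O(\sum_{v=1}^{v_0}n\beta^{v-1})$, where $v_0$ does not depend on $n$. If $r=1$ and the weights vanish on the diagonal, the sum can be restricted to $2\le v\le k+1$.*

*Proof.* Expand the cumulant by multilinearity. A term vanishes unless the union of its $k$ stars is connected. Suppose that this union has $v$ vertices. The term is a bounded combination of products of moments. Integrating out leaves bounds each moment by $(\beta/n)^e$, where $e$ is the number of edges in a spanning forest of the corresponding subgraph. In each product, these forests together connect $v$ vertices, so they have at least $v-1$ edges. Finally, there are $O(n^v)$ terms with $v$ vertices. ∎

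**Lemma B.3 (Sparse regime).** *Let $p>2\kappa+2$ be an integer. Suppose that $\lambda\to0$ and $\nu\to\infty$, and let $q=q_n$ be displacements with $\|q\|_p=O(\varepsilon)$. Put*
$$g(u)=\varphi(u,1,0)+\varphi(u,0,1),\qquad \sigma^2_\varphi(q)=\varepsilon^{-1}\int g(u)^2a_q(\omega)\,d\omega .$$
*Uniformly in $\varphi\in\Phi_\kappa$, the law of $\nu^{-1/2}\{T_\varphi(q)-\mathbb ET_\varphi(q)\}$ is within $\mathcal W_2$-distance $o(1)$ of $\mathcal N(0,\sigma_\varphi^2(q))$.*

*Proof.* Here $s=1$ and $\nu=n\lambda$. By Lemma A.1(i),
$$\mathbb E\{N_1^p\mathbf 1(N_1\ge2)\}\lesssim\sum_{k=2}^p\mathbb E(N_1)_k\le\sum_{k=2}^p n^k\|d_q\|_k^k\lesssim\lambda^2.\tag{B.3}$$
Let $Q=\sum_{i<j}H_{ij}\,g(U_i\wedge U_j)$. We show that deleting observation $n$ changes $T_\varphi(q)-Q$ by a variable with second moment $o(\lambda)$.

The terms of (B.1) with $H_{jn}=0$ contribute at most a multiple of
$$K_n/n+n^{-1}\sum_jN_j^\kappa\mathbf 1(N_j\ge2).$$
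By Hoeffding's formula and (B.3), this has second moment $O(\lambda^2+\lambda/n)$. The remaining change vanishes if $N_n=0$. Otherwise there are two cases.

First, suppose that $n$ belongs to an isolated edge $\{j,n\}$. Then $R_j$ and $R_n$ are consecutive, and the two pairs of counts are $(1,0)$ and $(0,1)$. The remaining change is $O(n^{-1}+\max_i|R_i/n-U_i|)$. Since $\mathbb P(N_n\ge1)\lesssim\lambda$ and $n\lambda\to\infty$, the Dvoretzky–Kiefer–Wolfowitz inequality shows that this case contributes $O(\lambda\log^2n/n)$.

Second, suppose that $N_j\vee N_n\ge2$ for every neighbor $j$ of $n$. The remaining change is $O\{\sum_jH_{jn}(N_j\vee N_n)^\kappa\}$. Its square is at most a multiple of
$$\sum_jH_{jn}(N_j\vee N_n)^{2\kappa+1}\mathbf 1(N_j\vee N_n\ge2).$$
By exchangeability and (B.3), the expectation is $O(\lambda^2)$.

Hence $\operatorname{Var}\{T_\varphi(q)-Q\}=o(\nu)$. Since $n^3\|d_q\|_2^2=o(\nu)$, Hoeffding's formula gives $\operatorname{Var}Q=\nu\sigma_\varphi^2(q)+o(\nu)$.

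Now remove from $Q$ all pairs containing a point at which $d_q>\varepsilon\log\nu$. The removed part has variance at most a multiple of
$$n^2\int d_q\mathbf 1(d_q>\varepsilon\log\nu)+n^3\|d_q\|_2^2=o(\nu).$$
By Lemma B.2 with $\beta=\lambda\log\nu$, the $k$th cumulant of the rest is $O(\nu\log^k\nu)$. This is $o(\nu^{k/2})$ for $k\ge3$. The method of moments proves the claim along any sequence $\varphi_n$, and hence uniformly. ∎

**Proof of Theorem 2.3.** Lemma B.3 covers $\lambda\to0$. Otherwise $\nu\asymp n$, and Lemma B.1 gives the variance bound. It suffices to prove the Gaussian approximation after modifying $T_\varphi$ by a variable whose variance is an arbitrarily small multiple of $n$.

By Lemma B.1, we may replace $q_C$ by its truncation $q$ at $\pm M\varepsilon$, with $M$ large. Then $d_q\le4M\varepsilon$, so the variables $N_j/s$ have bounded exponential moments of every order. The argument for (B.2) now shows that
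$$|\nabla\psi|\le\eta e^{L(x+y)}\quad\text{implies}\quad\operatorname{Var}T_\psi(q)\le \gamma_{L,M}\,\eta^2n,\tag{B.4}$$
where $\gamma_{L,M}$ depends only on $L$ and $M$.

Take any sequence $\varphi_n\in\Phi_\kappa$. We make four successive replacements.

1. Replace $\varphi_n$ by a subsequential limit in $C^1$ on compact sets, which exists by the Arzelà–Ascoli theorem.
2. Cut this limit off smoothly outside a large compact set.
3. View the result as a $C^1$ function of $(u,e^{-x},e^{-y})\in[0,1]^3$, and approximate it in $C^1$ by a polynomial in these variables.
4. Replace the finitely many exponentials by Taylor polynomials of high degree.

At each step, the error satisfies the hypothesis of (B.4) with $L$ fixed and $\eta$ as small as we wish. We may thus assume that $\varphi$ is a polynomial.

Then $T_\varphi(q)$ is a linear combination of star sums with weights $\mathbf 1(u'\le u)/n$, $H_q\mathbf 1(u'>u)/s$ and $H_q\mathbf 1(u'<u)/s$. For these weights $\beta=O(1)$. By Lemma B.2, every cumulant of $T_\varphi(q)$ is $O(n)$, and the method of moments applies. ∎

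## Appendix C: Proof of Theorem 3.1

In this appendix, $\hat q$, $\hat d$ and $\hat\varepsilon$ refer to the copula $\widehat C$ in (3.1). Expectations without $\#$ are taken over both the data and the variables in (3.2).

Let $\xi_1,\dots,\xi_n$ be a sample from a Dirichlet process with base measure $c_n$ times Lebesgue measure on $(0,1)$ (Ferguson, 1973). If $\rho=1$, let it be a uniform sample. The number of points in $[0,u]$ has the law used to define $F_r(u)$. Thus $F_r$ is the distribution function of the order statistic $\xi_{(r)}$. Put $\xi_{(0)}=0$, $\xi_{(n+1)}=1$ and $\bar r=r\wedge(n+1-r)$.

**Lemma C.1.** *(i) For every $\eta>0$, with probability $1-O(n^{-4})$,*
$$|\xi_{(r')}-\xi_{(r)}-(r'-r)/n|\le n^{\eta-1}(1+|r'-r|)^{1/2}\qquad\text{for all }0\le r,r'\le n+1 .$$
*(ii) If $\rho>1$ and $n\{u\wedge(1-u)\}\ge\bar r/2$, then $F_r'(u)\gtrsim\bar r^{1/2}F_r(u)\{1-F_r(u)\}$.*

*Proof.* (i) The number of points in an interval of length $j/n$, $j\ge1$, has mean $j$ and $2k$th central moment $O(j^k)$. This follows from the binomial moments and the representation of a beta variable as a ratio of gamma variables. By Markov's inequality and a union bound, with probability $1-O(n^{-4})$ the count is within $n^{\eta/3}j^{1/2}$ of $j$ for all intervals with endpoints in $n^{-1}\mathbb Z$.

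Let $r\le r'$ and $x=n(\xi_{(r')}-\xi_{(r)})$. Approximating $[\xi_{(r)},\xi_{(r')}]$ from inside and outside by such intervals gives $|x-(r'-r)|\lesssim n^{\eta/3}(1+x)^{1/2}$. This implies the claim.

(ii) Let $\Theta\sim{\rm Beta}(c_nu,c_n(1-u))$ and $Y\sim{\rm Beta}(r,n+1-r)$ be independent. Put $L=\operatorname{logit}\Theta$, and let $G$ be the distribution function of $\operatorname{logit}Y$. Then $F_r(u)=\mathbb P(Y\le\Theta)=\mathbb EG(L)$. The density of $L$ is proportional to $e^{c_nux}(1+e^x)^{-c_n}$. Hence
$$F_r'(u)=c_n\operatorname{Cov}\{G(L),L\}\ge4c_n\operatorname{Cov}\{G(L),\Theta\}=4\,\mathbb EG'(L).$$
The inequality holds because $L-4\Theta$ is nondecreasing in $L$. The last equality is an integration by parts.

Now $\mathbb EG'(L)$ is the density at zero of $\operatorname{logit}Y-L$. This variable is log-concave and has variance $O(1/\bar r)$. A log-concave density with distribution function $F$ and variance $\sigma^2$ is at least a universal multiple of $\min(F,1-F)/\sigma$ (Bobkov, 1999). The claim follows. ∎

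**Lemma C.2.** *Under the assumptions of Theorem 3.1, suppose that $\lambda\to\infty$ and that, for some real $p>2\kappa+2$,*
$$\mathbb E|V^\#-U^\#-(S_I-R_I)/n|^p=o(\varepsilon^p).\tag{C.1}$$
*Then sampling from $\widehat C$ is valid for $\Phi_\kappa$.*

*Proof.* Rosenthal's inequality, applied given $\omega_1$, yields
$$\mathbb E|S_1-R_1-(n-1)q_C(\omega_1)|^p\lesssim\lambda^{p/2}+\lambda .$$
So $\mathbb E|V^\#-U^\#-q_C(\omega_I)|^p=o(\varepsilon^p)$, and $\|\hat q\|_p=O_{\mathbb P}(\varepsilon)$. By Lemma B.1, it remains to show that $\mathbb E\|\hat q-q_C\|_1=o(\varepsilon)$.

Fix $\eta>0$. By compactness, there are functions $f=f_n$ on $\Omega$, with a common Lipschitz constant $L$, such that $\|q_C-\varepsilon f\|_1\le\eta\varepsilon$. Given the data and $U^\#=u$, the index $I$ equals $i$ with probability $w_{R_i}(u)$, where $w_r=F_r'/n$. The $L^1$ distance between two quantile functions is the $\mathcal W_1$ distance between their laws. Hence
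$$\|\hat q-q_C\|_1\le\mathbb E^\#|V^\#-U^\#-\varepsilon f(U^\#,Z_I)|+L\varepsilon\int_0^1\mathcal W_1\Big\{\sum_iw_{R_i}(u)\delta_{Z_i},{\rm Unif}(0,1)\Big\}du+\eta\varepsilon .$$
By Lemma C.1(i), $\mathbb E|U^\#-U_I|\to0$. The first term thus has expectation at most $\eta\varepsilon+o(\varepsilon)$. The $Z_i$ are independent of the $R_i$, so the integral has expectation at most $\int\{\max_rw_r(u)\}^{1/2}du$.

To bound this last quantity, break ties among the $\xi_j$ by independent uniform marks. Then $(R_I,U^\#)$ has the joint law of the rank of $\xi_1$ and $\xi_1$ itself. Given $\xi_1$, its mark and the Dirichlet process, this rank minus one is Binomial$(n-1,\pi)$. The randomized probability integral transform $\pi$ is uniform on $(0,1)$. By Jensen's inequality,
$$\int\max_rw_r(u)\,du\le\int_0^1\max_k\mathbb P\{{\rm Binomial}(n-1,t)=k\}\,dt\to0 .\qquad∎$$

**Proof of Theorem 3.1(i).** Under $C^{\rm Bin}$, the left-hand side of (C.1) is $O(n^{-p/2})$ for every $p$. Lemma C.2 gives the first claim.

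Suppose now that $n^{1/2}\varepsilon\to0$. By (2.3), $\mathbb E(S_1-R_1)^2=o(n)$. By the asymptotic normality of beta laws, the conditional law of $n^{1/2}(V^\#-U^\#)$ converges in probability to the mixture $\int_0^1\mathcal N\{0,2u(1-u)\}\,du$. Moreover, $\|\hat q\|_2\le n^{-1/2}$ with probability tending to one.

By (2.1) and Lemma A.1(i), $\hat\varepsilon$ and $\|\hat d\|_2$ then lie between fixed positive multiples of $n^{-1/2}$. Since the limiting mixture has unbounded support,
$$\operatorname{Var}\hat d\ge\int(|\hat q|-\hat\varepsilon)_+^2\gtrsim1/n$$
with probability tending to one. By (2.4), $\mathbb E^\#K_n^\#\asymp n^{3/2}$ and $\operatorname{Var}^\#K_n^\#\asymp n^2$. In contrast, $\mathbb EK_n=o(n^{3/2})$ and $\operatorname{Var}K_n=o(n^2)$. This proves the claim on variances. By Chebyshev's inequality, each fixed quantile of $K_n^\#$ exceeds $\mathbb EK_n$ with probability tending to one, so the coverage tends to zero. ∎

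**Proof of Theorem 3.1(ii).** We check (C.1) with $p=2+\eta$ and $\eta=\delta/4$. Events of probability $O(n^{-3})$ contribute $o(\varepsilon^p)$ and can be ignored. Write $R=R_I$ and $S=S_I$, and split the variable in (C.1) as $X_1+X_2$, where
$$X_1=F_S^{-1}(W')-F_R^{-1}(W')-(S-R)/n,\qquad X_2=F_R^{-1}(W')-F_R^{-1}(W).$$

*Term $X_1$.* Given the data and $I$, the variable $W'$ is uniform. The quantile coupling minimizes expectations of convex functions of the difference. Comparing it with $(\xi_{(R)},\xi_{(S)})$ and using Lemma C.1(i), we get
$$\mathbb E|X_1|^p\lesssim(n^{\eta-1}\lambda^{1/2})^p+n^{-4}=o(\varepsilon^p).$$

*Term $X_2$.* We may assume that $W,W'\in[n^{-3},1-n^{-3}]$. On this interval, Lemma C.1(i) gives $|F_r^{-1}(w)-r/n|\lesssim n^{\eta-1}\bar r^{1/2}$. If $\bar R\le n^{3\eta}$, then $|X_2|\lesssim n^{3\eta-1}=o(\varepsilon)$. Otherwise Lemma C.1(ii) applies between the two quantiles and gives
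$$|X_2|\lesssim\bar R^{-1/2}|\operatorname{logit}W'-\operatorname{logit}W|.$$
The rank $R$ is uniform and independent of $(W,W')$, and $\mathbb E\bar R^{-p/2}\lesssim1/n$.

Since $D_n=C^{\rm Bin}$, there is a uniform index $J$ given which $W$ and $W'$ are beta variables with parameters determined by $R_J$ and $S_J$. For $Y\sim{\rm Beta}(r,n+1-r)$,
$$\mathbb E\big|\operatorname{logit}Y-\log\{r/(n+1-r)\}\big|^p\lesssim\bar r^{-p/2},$$
and this averages to $O(1/n)$ over $r$. Furthermore,
$$|\log(S_J/R_J)|^p\le(\log n)^p\{N_J/(R_J\wedge S_J)\}^{1-\eta}.$$
All moments of $N_J/\lambda$ are bounded, and $\mathbb E\{n/(R_J\wedge S_J)\}^{1-\eta/2}\lesssim1$. By Hölder's inequality, the last display has expectation $O\{(\log n)^p\varepsilon^{1-\eta}\}$. The same bound holds for the reversed ranks $n+1-R_J$ and $n+1-S_J$. Therefore
$$\mathbb E|X_2|^p\lesssim(\log n)^p\varepsilon^{1-\eta}/n+o(\varepsilon^p).$$
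This is $o(\varepsilon^p)$ because $n\varepsilon^{1+2\eta}\ge n^{\delta/2}$. ∎

**Proof of Theorem 3.1(iii).** Let $\mu_r$ be the mean of $F_r$. Then $\mu_{r+1}-\mu_r=\int(F_r-F_{r+1})$, and the integrand is a binomial or beta-binomial probability of the value $r$.

Suppose that $r/n\to x\in(0,1)$, and write $u=r/n+wn^{-1/2}$. The binomial local limit theorem and the asymptotic normality of the beta mixing law show that $\liminf n^{1/2}(F_r-F_{r+1})(u)$ is at least the $\mathcal N\{0,\rho x(1-x)\}$ density at $w$. By Fatou's lemma,
$$\liminf_n\ \min_{\eta n\le r\le(1-\eta)n}n(\mu_{r+1}-\mu_r)\ge1\qquad\text{for every }\eta\in(0,1/2).\tag{C.2}$$

By (2.4), $\operatorname{Var}K_n\sim n^2\varepsilon/2$ and $K_n=\{1+o_{\mathbb P}(1)\}n^2\varepsilon/2$. By (B.3), the expected number of edges that are not isolated is $o(n^2\varepsilon)$. By the Cauchy–Schwarz inequality, the expected number of edges with an endpoint $U_i\notin[2\eta,1-2\eta]$ is $O(\eta^{1/2}n^2\varepsilon)$. Both endpoints of an isolated edge have $|S_i-R_i|=1$. Jensen's inequality and (C.2) therefore give, whatever $D_n$ is,
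$$\|\hat q\|_k^k\ge\frac1n\sum_i|\mu_{S_i}-\mu_{R_i}|^k\ge\{1-o_{\mathbb P}(1)\}\,\varepsilon n^{1-k},\qquad k=1,2 .$$
By (2.1), $\hat\varepsilon\ge\{1-o_{\mathbb P}(1)\}\varepsilon$ and $\|\hat d\|_2^2\ge\{1-o_{\mathbb P}(1)\}\varepsilon/n$. Also $\hat\varepsilon=o_{\mathbb P}(1)$, by (2.3) and Lemmas A.1(i) and C.1(i).

Apply (2.4) to $\widehat C$. If $\hat\varepsilon\ge3\varepsilon$, the first term alone proves the claim. Otherwise $n^3\hat\varepsilon^2=o(n^2\varepsilon)$, and the two terms add up to at least $\{1-o_{\mathbb P}(1)\}(n^2\varepsilon/2+n^2\varepsilon)$. ∎

## Appendix D: Proofs of Theorem 4.2, Corollary 4.3 and Proposition 4.4

For a law $G$ on $[0,\infty)^2$, let $G^\lambda$ be its image under division by $\lambda$. Fix a convergence-determining sequence of 1-Lipschitz functions $f_k$ with $|f_k|\le1$, and put
$$\varrho(G,G')=\sum_k2^{-k}\Big|\int f_k\,d(G-G')\Big|.$$
The key point is that the deconvolution is stable uniformly in $\lambda$, provided $\lambda$ is bounded away from zero.

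**Lemma D.1.** *For all $M,\eta>0$ there is $\delta>0$ with the following property. Let $\lambda\ge1/M$, let $E$ be a law on pairs of nonnegative integers, and let $G$ be a law on $[0,\infty)^2$. Assume that*
$$\int(x+y)_p\,dE+\int(x+y)^p\,dG\le M\lambda^p,\qquad\varrho\{E^\lambda,(\mathcal PG)^\lambda\}\le\delta .$$
*Then every $\widehat G$ that is feasible in (4.1) for $E$, and reaches the minimum up to $\delta$, satisfies $\mathcal W_1(\widehat G,G)\le\eta\lambda$.*

*Proof.* Define $\mathcal P_\lambda$ by $\mathcal P_\lambda(G^\lambda)=(\mathcal PG)^\lambda$, and let $\mathcal P_\infty$ be the identity. By the monotone coupling of Poisson variables, each $\mathcal P_\lambda$ is a $\mathcal W_1$-contraction. For $G$ with a finite mean, $\lambda\mapsto\mathcal P_\lambda G$ is $\mathcal W_1$-continuous on $(0,\infty]$. Each $\mathcal P_\lambda$ is injective, since the generating function of $\mathcal PG$ determines the Laplace transform of $G$.

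Suppose that the lemma fails, and take counterexamples indexed by $k$, with $\delta_k\to0$. By the moment bounds, we may assume that $\lambda_k\to\lambda\in[1/M,\infty]$, and that $G_k^{\lambda_k}\to G_*$ and $\widehat G_k^{\lambda_k}\to\widehat G_*$ in $\mathcal W_1$. Then $E_k^{\lambda_k}\to\mathcal P_\lambda G_*$ weakly. The convergence also holds in $\mathcal W_1$, because $j^p\lesssim1+(j)_p$ for integers $j\ge0$.

When $\lambda t$ is a nonnegative integer, $\lambda^{-p}(\lambda t)_p=\prod_{j=0}^{p-1}(t-j/\lambda)_+$. The product is nonnegative and jointly continuous in $t\ge0$ and $\lambda\in(0,\infty]$. Fatou's lemma and the formula for Poisson factorial moments thus give
$$\liminf_k\lambda_k^{-p}\int(x+y)_p\,dE_k\ge\int(x+y)^p\,dG_* .$$
Hence there are $\theta_k\to1$ such that the image of $G_*$ under multiplication by $\theta_k\lambda_k$ is feasible for $E_k$. Its objective value is $o(\lambda_k)$, so the same is true of $\widehat G_k$. It follows that $\mathcal P_\lambda\widehat G_*=\mathcal P_\lambda G_*$. Thus $\widehat G_*=G_*$, which is a contradiction. ∎

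**Proof of Theorem 4.2.**

*Step 1: windows.* By (2.4), $K_n/(n^2\varepsilon/2)\to1$ in probability. With probability tending to one, $m$ therefore takes one of at most two deterministic values, both of order $\nu^{1/6}$. It suffices to treat $m$ as deterministic, with $m\asymp\nu^{1/6}\to\infty$. Note that $|J_l|$ is within 1 of $n/m$.

Let $J_l'=\{i:\omega_i\in\Omega_l\}$. Let $\mathcal M$ be the set of indices $i$ for which $U_i$ is within $n^{-1/2}\log n$ of a multiple of $1/m$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability tending to one, $\mathcal M$ contains every symmetric difference $J_l\triangle J'_l$. With $\pi_n=2mn^{-1/2}\log n$, Hölder's inequality gives
$$\mathbb E|\mathcal M|\le n\pi_n,\qquad\mathbb E\sum_{i\in\mathcal M}N_i\le n^2\|d_C\|_3\,\pi_n^{2/3}\lesssim n\lambda\pi_n^{2/3}.\tag{D.1}$$
The choice of $m$ ensures that $m\pi_n^{2/3}\to0$.

*Step 2: local frequencies when $\lambda=O(1)$.* Put $\bar\alpha_l=m\int_{\Omega_l}a_C\le m\varepsilon$. The sum $\sum_{i\in J'_l}A_i$ is a $U$-statistic with mean $n(n-1)\bar\alpha_l/m$. The kernels of these $m$ statistics are nonnegative and add up to $H_C$. Their variances therefore add up to at most $n^2\varepsilon+n^3\|d_C\|_2^2\lesssim n\lambda$. Together with (D.1), this gives
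$$\max_l|\alpha_l-\bar\alpha_l|=\varepsilon\,O_{\mathbb P}\big\{m(n\lambda)^{-1/2}+m\pi_n^{2/3}+m^2/n\big\}=o_{\mathbb P}(\varepsilon).\tag{D.2}$$

*Step 3: moments.* Let $\tilde q(u,z)=\tilde q_{\lceil mu\rceil}(z)$. We have
$$\frac1m\sum_l\mathbb E\int(x+y)_p\,dE_l\le2\,\mathbb E(N_1)_p\le2n^p\|d_C\|_p^p\lesssim\lambda^p.\tag{D.3}$$
The constraint in (4.1) then yields $\|\tilde q\|_p=O_{\mathbb P}(\varepsilon)$. When the adjustment in the algorithm is applied, it satisfies
$$\Gamma(\hat q_l)=\alpha_l,\qquad\|\hat q_l\|_p\le\|\tilde q_l\|_p+6\alpha_l,\qquad\|\hat q_l-\tilde q_l\|_1\le3|\alpha_l-\Gamma(\tilde q_l)|.\tag{D.4}$$
Here we used $\Gamma(z\mapsto z)=1/6$ and $\|f-\int f\|_1\le2\Gamma(f)$.

If $\lambda\to\infty$, then with probability tending to one no adjustment is applied. If $\lambda=O(1)$, use (D.2) and $m^{-1}\sum_l\bar\alpha_l^p\le\|a_C\|_p^p$. In both cases,
$$\|\hat q\|_p=O_{\mathbb P}(\varepsilon).\tag{D.5}$$

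*Step 4: the case $\lim\lambda>0$.* Let $G_l$ be the law of $(na_C(\omega),nb_C(\omega))$ for $\omega$ uniform on $\Omega_l$. Fix $f=f_k$ and put
$$Y_l=\sum_{i\in J'_l}f(A_i/\lambda,B_i/\lambda).$$
We compare $\int f\,dE_l^\lambda$ with $\int f\,d(\mathcal PG_l)^\lambda$ in three stages.

- By (D.1), the average over $l$ of $|\int f\,dE_l^\lambda-mY_l/n|$ is $o_{\mathbb P}(1)$.
- Deleting observation $n$ changes $Y_l$ by at most $1+N_n/\lambda$. By the Efron–Stein inequality, $\operatorname{Var}(mY_l/n)\lesssim m^2/n\to0$, uniformly in $l$.
- Given $\omega_1$, replace the other $n-1$ observations by a Poisson$(n)$ number of them. The counts $(A_1,B_1)$ become independent Poisson variables with means $na_C(\omega_1)$ and $nb_C(\omega_1)$. Their expected $\ell^1$ change is at most $(1+n^{1/2})d_C(\omega_1)$. The average over $l$ of $|m\mathbb EY_l/n-\int f\,d(\mathcal PG_l)^\lambda|$ is thus at most $(1+n^{1/2})/n$.

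Let $L$ be uniform on $\{1,\dots,m\}$ and independent of the data. We have shown that $\varrho\{E_L^\lambda,(\mathcal PG_L)^\lambda\}=o_{\mathbb P}(1)$. By (D.3) and Lemma A.1(i), the moments appearing in Lemma D.1 are $O_{\mathbb P}(\lambda^p)$. That lemma gives $\mathcal W_1(\widehat G_L,G_L)/\lambda=o_{\mathbb P}(1)$. This ratio is bounded in $L^p$, so its expectation tends to zero.

Let $\bar q_l$ be the quantile function of $q_C(\omega)$ for $\omega$ uniform on $\Omega_l$, and let $\bar q(u,z)=\bar q_{\lceil mu\rceil}(z)$. Since $a_C-b_C=q_C$,
$$\|\tilde q-\bar q\|_1\le\frac1{nm}\sum_l\mathcal W_1(\widehat G_l,G_l)=o_{\mathbb P}(\varepsilon).$$
Let $\Pi_m$ average a function over $u$ within each window. Convexity of $\mathcal W_1$ gives $\|\bar q-q_C\|_1\le2\|q_C-\Pi_mq_C\|_1$. The $\Pi_m$ are contractions of $L^1$ that converge strongly to the identity, hence uniformly on compact sets. By Condition 2.1, we conclude that $\|\tilde q-q_C\|_1=o_{\mathbb P}(\varepsilon)$.

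The adjustment only matters if $\lambda=O(1)$. In that case, (D.2), (D.4) and Lemma A.1(ii)–(iii) give
$$\|\hat q-\tilde q\|_1\lesssim\max_l|\alpha_l-\bar\alpha_l|+\|a_C-a_{\tilde q}\|_1+m\|\tilde q\|_2^2=o_{\mathbb P}(\varepsilon),$$
because $m\varepsilon\to0$. Hence $\|\hat q-q_C\|_1=o_{\mathbb P}(\varepsilon)$. Now apply Lemma B.1 conditionally on the data, with fresh variables $\omega_i$. By (D.5) and $\nu\asymp n$, this gives (2.5).

*Step 5: the case $\lambda\to0$.* With probability tending to one, the adjustment is applied. By (D.2), (D.4), (D.5) and Lemma A.1(iii),
$$\sum_l\Big|\int_{\Omega_l}(a_{\hat q}-a_C)\Big|\lesssim m\|\hat q\|_2^2+\max_l|\alpha_l-\bar\alpha_l|=o_{\mathbb P}(\varepsilon).$$
The functions $g^2$ in Lemma B.3 are uniformly bounded and uniformly Lipschitz. Since $m\to\infty$ and $\|a_{\hat q}\|_1=O_{\mathbb P}(\varepsilon)$, it follows that
$$\sup_{\varphi\in\Phi_\kappa}|\sigma^2_\varphi(\hat q)-\sigma^2_\varphi(q_C)|=o_{\mathbb P}(1).$$
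Lemma B.3 holds along every sequence with $\|q\|_p=O(\varepsilon)$, and hence uniformly over $\|q\|_p\le M\varepsilon$ for each $M$. By (D.5), it applies to $\hat q$ as well as to $q_C$. This gives (2.5).

Finally, (4.2) follows from (2.5), Theorem 2.3 and Pólya's theorem. ∎

**Proof of Corollary 4.3.** Take any sequence $C_n$ in the range of the supremum. For $\varphi=x$ we have $K_n=sT_\varphi$. The first term of (2.4) when $\lambda\le1$, and the second term with (2.2) when $\lambda>1$, show that $\operatorname{Var}T_\varphi\gtrsim\nu$. By Theorems 2.3 and 4.2, both $\tau_n-\tau(C_n)$ and $\tau_n^\#-\mathbb E^\#\tau_n^\#$ are asymptotically standard normal after division by $(\operatorname{Var}\tau_n)^{1/2}$, the second conditionally in probability. The standardized bootstrap quantiles therefore converge in probability to the normal quantiles, and the coverage tends to $1-\alpha$. ∎

**Proof of Proposition 4.4.** Indicators $H_{ij}$ with disjoint index sets are independent. The Stein–Chen bound (Arratia, Goldstein and Gordon, 1989) then shows that the total variation distance between $K_n$ and a Poisson variable with the same mean is $O\{n^3(\varepsilon^2+\|d_C\|_2^2)\}=O(1/n)$.

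Along the two sequences, $K_n-\mathbb EK_n$ thus converges to the distinct centered Poisson laws with parameters $c$ and $2c$. The probability of $\{K_n=0\}$ tends to $e^{-c}$ and $e^{-2c}$, respectively. Given this event, the ranks have the same law in both models: $(R_i)$ is a uniform permutation and $S_i=R_i$. An estimator consistent along both sequences would have two distinct limits in probability under this common law. ∎
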